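# On the Null Space Constant of Random Sign Matrices: How Far Strict Increase in $p$ Extends

Claude

*Autonomous unpublished manuscript*

## Abstract

Chen and Gu proved that the null space constant of $\ell_p$ minimization is almost surely strictly increasing in $p\in[0,1]$ when the sensing matrix has i.i.d. continuous entries. We determine how far this extends to $M\times N$ matrices of independent uniform signs as $M\to\infty$. For each fixed $\varepsilon>0$, strict increase holds with probability tending to one whenever $M<N\le\exp((\frac13-\varepsilon)\ln^2M)$. The constant $\frac13$ is optimal: for each $c>\frac13$ we construct widths $N=\exp((c+o(1))\ln^2M)$ at which, with probability tending to one, the null space constant is independent of $p$ on an explicit interval. Strict increase returns at certain larger widths, and fails for all $N\ge1.22^M$. The proofs describe the shortest linear dependencies among random sign vectors. They also establish the runner-up conjecture of Arratia and DeSalvo on the Littlewood–Offord inequality for every even length at least six.

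**Keywords:** Sparse recovery, null space constant, random sign matrix, spark, Littlewood–Offord inequality.

## 1 Introduction

Sparse recovery asks for a vector with few nonzero entries, given its image ${\bf y}$ under a matrix ${\bf A}\in\mathbb R^{M\times N}$ with $N>M$. A standard family of decoders is
$$\operatorname*{argmin}_{\bf x}\ \sum_i|x_i|^p\quad\text{subject to}\quad{\bf Ax}={\bf y},\tag{1}$$
where $0\le p\le1$ and $0^0=0$. A single number decides whether (1) succeeds.

**Definition 1.** The null space constant of order $k$ is
$$\gamma(\ell_p,{\bf A},k)=\max_{\#S\le k}\ \sup_{{\bf z}\in\ker{\bf A}\setminus\{\bf 0\}}\theta(p,{\bf z},S),\qquad \theta(p,{\bf z},S)=\frac{\sum_{i\in S}|z_i|^p}{\sum_{i\notin S}|z_i|^p}.\tag{2}$$

Problem (1) recovers all $k$-sparse vectors uniquely if and only if $\gamma(\ell_p,{\bf A},k)<1$, and the constant is non-decreasing in $p$ [1, 2]. It is finite exactly when $k$ is below $\mathrm{Spark}({\bf A})$, the least number of linearly dependent columns.

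Chen and Gu [1, Theorem 3] showed that the increase in $p$ is almost surely strict for i.i.d. continuous entries, however large $N$ is. Their proof uses the fact that such a matrix has no null vector whose nonzero entries share one magnitude. Random sign matrices are a standard choice in compressed sensing [3], and wide ones do have such null vectors, so that argument does not cover them.

Two works on sign matrices are closest to ours. Ferber, Sah, Sawhney and Zhu [4] showed that, for fixed $0<\delta<1$, dependencies among $(1-\delta)M$ columns appear at $N=M^{1+1/(2(1-\delta))+o(1)}$. This gives the spark to first order in the polynomial range, but not the coefficients of the shortest dependencies. Arratia and DeSalvo [5] ranked short coefficient patterns by their probability and conjectured which pattern comes second at each length.

We show that the theorem of Chen and Gu holds with high probability for sign matrices of every width up to $\exp((\frac13-\varepsilon)\ln^2M)$, and that $\frac13$ cannot be increased. The proof has to decide whether *every* shortest dependency has coefficients of equal magnitude. For this we estimate the expected number of all other dependencies up to a constant factor.

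## 2 Main Contribution

The *length* of a vector is its number of nonzero entries. A *circuit* is a nonzero null vector with minimal support. A vector is *flat* if its nonzero entries have equal magnitude. Writing $s=\mathrm{Spark}({\bf A})$, we say that

- ${\bf A}$ is *strict* if $\gamma(\ell_p,{\bf A},k)$ is strictly increasing in $p\in[0,1]$ for every $1\le k<s$;
- ${\bf A}$ has a *plateau* if $\gamma(\ell_p,{\bf A},k)=k/(s-k)$ for all $1\le k<s$ and $0\le p\le1/(5s^2\ln s)$.

**Lemma 1.** Let ${\bf A}\in\{\pm1\}^{M\times N}$ with $N>M$. If some shortest circuit is not flat, then ${\bf A}$ is strict. Otherwise ${\bf A}$ has a plateau.

*Proof.* See Section 3.1.

From now on ${\bf A}$ has independent uniform $\pm1$ entries and $N=N(M)>M$. "With high probability" (w.h.p.) means with probability tending to one as $M\to\infty$. For independent uniform signs $\xi_i$, let
$$\rho({\bf z})=\mathbb P\Big(\sum_iz_i\xi_i=0\Big),\qquad r_t=2^{-t}\binom t{\lfloor t/2\rfloor}.$$
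A flat vector of length $t$ has $\rho=r_t$ for even $t$, and $\rho=0$ for odd $t$.

Put $q_t=1$ for odd $t$ and $q_t=2$ for even $t$. A vector of length $t\ge3$ is *near-flat* if $q_t$ of its nonzero entries are $\pm2$ and the others are $\pm1$. Its value of $\rho$ is
$$\rho_t=r_{t-1}\frac{t-1}{t+1}\quad(t\text{ odd}),\qquad\rho_t=r_t\Big(1-\frac{3(t-2)}{(t-1)(t+2)}\Big)\quad(t\text{ even}).\tag{3}$$

**Lemma 2.** Let ${\bf z}\in\mathbb Z^t$ have no zero entry, and put $I({\bf z})=\frac1{2\pi}\int_{-\pi}^\pi\prod_i|\cos z_ix|\,dx$.

1. Suppose $t$ and $j$ are even, $2\le j\le t/2$, and no magnitude occurs more than $t-j$ times in ${\bf z}$. Then $\rho({\bf z})\le I({\bf z})\le\rho(1^{t-j},2^j)$, where exponents denote repetition.
2. If $t\ge3$ and ${\bf z}$ is not flat, then $\rho({\bf z})\le\rho_t$. For even $t\ge6$, equality holds only for multiples of near-flat vectors.

*Proof.* See Section 3.2.

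*Remark 1.* For odd $t\ge5$, part 2 is contained in [5, Theorem 5]. For even $t\ge6$, it is the even case of [5, Conjecture 3]. At $t=4$ uniqueness fails, since $\rho(a,a,b,b)=\rho_4$ for all distinct positive $a,b$.

Up to scaling, the expected numbers of flat and near-flat null vectors of length $t$ are
$$\lambda_t=\binom Nt2^{t-1}r_t^M\quad(t\ge2\text{ even}),\qquad\nu_t=\binom Nt\binom t{q_t}2^{t-1}\rho_t^M\quad(t\ge3).\tag{4}$$
We set both to zero for all other $t$. The next lemma says that, at short lengths, near-flat vectors account for all non-flat circuits up to a constant factor.

**Lemma 3.** There is an absolute constant $C$ such that, if $t\ge3$ and $M\ge\frac23t\ln t$, the expected number of non-flat circuits of length $t$, up to scaling, is at most $C\nu_t$.

*Proof.* See Section 3.3.

**Lemma 4.** Let $s=s(M)\le M+1$.

1. If $\lambda_s\to\infty$, then w.h.p. ${\bf A}$ has a flat null vector of length $s$.
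2. If $\nu_s\to\infty$ and $\sum_{t<s}\lambda_t\to0$, then w.h.p. ${\bf A}$ has a near-flat null vector of length $s$.

*Proof.* See Section 3.4.

These lemmas give a criterion in terms of the two sequences in (4).

**Theorem 1.** Let $s=s(M)\le M+1$.

1. If $\lambda_s\to\infty$ and $\sum_{t\le s}\nu_t\to0$, then w.h.p. ${\bf A}$ has a plateau and $\mathrm{Spark}({\bf A})\le s$.
2. If $\nu_s\to\infty$ and $\sum_{t<s}\lambda_t\to0$, then w.h.p. ${\bf A}$ is strict. The same conclusion holds if $\sum_{t\le M+1}\lambda_t\to0$.

*Proof.* See Section 3.5.

Our main result follows by comparing the two sequences.

**Theorem 2.**

1. Fix $\varepsilon>0$. If $M<N\le\exp((\frac13-\varepsilon)\ln^2M)$, then w.h.p. ${\bf A}$ is strict.
2. Fix $c>\frac13$. There are widths $N_1<N_2$, both of the form $\exp((c+o(1))\ln^2M)$, such that w.h.p. ${\bf A}$ has a plateau when $N=N_1$, and w.h.p. ${\bf A}$ is strict when $N=N_2$.
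3. If $N\ge1.22^M$, then w.h.p. ${\bf A}$ has a plateau containing the interval $0\le p\le0.003$.

*Proof.* See Section 3.6.

*Remark 2.* The constant has an informal explanation. Doubling two coefficients of a flat vector of length $s$ multiplies the number of candidates by about $s^2/2$, and the probability of each by about $e^{-3M/s}$. Flat vectors therefore appear first when $M/s$ exceeds $\frac23\ln s$. They appear at $\ln N\approx\frac M{2s}\ln s$, which at that point is about $\frac13\ln^2M$.

The same lemmas give the exact largest sparsity $k_0^*({\bf A})=\lfloor(\mathrm{Spark}({\bf A})-1)/2\rfloor$ at which $\ell_0$ minimization always succeeds.

**Theorem 3.** Suppose $s=s(M)$ satisfies $M\ge\frac23s\ln s$, $\lambda_s\to\infty$ and $\sum_{t<s}\lambda_t\to0$. Then w.h.p. $\mathrm{Spark}({\bf A})\in\{s-1,s\}$ and $k_0^*({\bf A})=s/2-1$.

Such an $s$ exists if $\ln N=(c+o(1))\ln^2M$ for a fixed $c>\frac13$ and $\min|\ln\lambda_t|\to\infty$, where the minimum is over even $t$ with $2\le t\le M+1$.

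*Proof.* See Section 3.7.

## 3 Proofs

We use two classical bounds for nonzero reals $z_1,\dots,z_n$ and any real $y$.

- **Erdős [6].** $\mathbb P(\sum z_i\xi_i=y)\le r_n\le n^{-1/2}$.
- **Halász [7]; see [8, Corollary 6.3] with $l=1$.** If no magnitude occurs more than $m$ times, then $\mathbb P(\sum z_i\xi_i=y)=O(mn^{-3/2})$, with an absolute constant.

Write $P_n(y)=\mathbb P(\xi_1+\dots+\xi_n=y)$. For $0\le y\le n$ with $y\equiv n\pmod2$,
$$\frac{P_n(y+2)}{P_n(y)}=\frac{n-y}{n+y+2}\le e^{-2(y+1)/(n+1)}.\tag{5}$$
For even $t$ with $4\le t\le N$, put
$$\mu_t=\frac{\nu_t}{\lambda_t}=\binom t2\Big(1-\frac{3(t-2)}{(t-1)(t+2)}\Big)^M.\tag{6}$$
This ratio is increasing in $t$ and does not depend on $N$. For odd $t$ with $3\le t\le N/2$, the bound $\rho_t\le r_t=r_{t+1}$ gives
$$\nu_t\le\frac{(t+1)^2}N\lambda_{t+1}.\tag{7}$$

### 3.1 Proof of Lemma 1

We start from an observation in [1]. Let ${\bf z}\ne{\bf0}$ be a null vector, let $S$ index its $k$ largest magnitudes, and let $p<p'$. Summing $|z_i|^{p'}|z_l|^p\ge|z_i|^p|z_l|^{p'}$ over $i\in S$ and $l\notin S$ gives $\theta(p,{\bf z},S)\le\theta(p',{\bf z},S)$. The inequality is strict unless ${\bf z}$ is flat.

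Suppose some shortest circuit is not flat. Its ratio at exponent $0$ is $k/(s-k)$, so $\gamma(\ell_{p'},{\bf A},k)>k/(s-k)$. By [1, Lemma 1], the supremum in (2) is attained at exponent $p$. If the maximizer is not flat, the observation gives $\gamma(\ell_p,{\bf A},k)<\gamma(\ell_{p'},{\bf A},k)$. If it is flat, then $\gamma(\ell_p,{\bf A},k)\le k/(s-k)$, and the same inequality follows.

Now suppose all shortest circuits are flat. Let $0<p\le1/(5s^2\ln s)$, and let ${\bf z}$ be a null vector with $\|{\bf z}\|_\infty=1$. It suffices to prove $\|{\bf z}\|_p^p\ge s$. Indeed, any $k$ entries contribute at most $k$, so then $\theta\le k/(s-k)$, with equality for a shortest circuit.

Let $T$ index the $s$ largest magnitudes. The kernel of ${\bf A}_T$ is either trivial or spanned by a flat vector of length $s$. Apply Cramer's rule to a largest nonsingular square submatrix of ${\bf A}_T$. This produces ${\bf v}$ with ${\bf A}_T{\bf v}={\bf A}_T{\bf z}_T$ and
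$$\|{\bf v}\|_\infty\le s!\,\|{\bf A}_T{\bf z}_T\|_\infty\le s!\,\|{\bf z}_{T^c}\|_1.$$
All entries of ${\bf z}_T-{\bf v}$ have equal magnitude, so $|z_i|\ge1-2\|{\bf v}\|_\infty$ on $T$. With $\Gamma=2s\cdot s!\le s^{3s/2}$, we get
$$\sum_{i\in T}|z_i|^p\ge s-\Gamma\|{\bf z}_{T^c}\|_1.$$
If $\|{\bf z}_{T^c}\|_\infty\le\Gamma^{-2}$, then $|z_i|^p\ge|z_i|^{1/2}\ge\Gamma|z_i|$ off $T$, and the claim follows. Otherwise at least $s+1$ magnitudes exceed $\Gamma^{-2}$, and
$$\|{\bf z}\|_p^p\ge(s+1)\Gamma^{-2p}\ge(s+1)e^{-3/(5s)}\ge s.\qquad\blacksquare$$

### 3.2 Proof of Lemma 2

1) Fourier inversion gives $\rho({\bf z})=\frac1{2\pi}\int_{-\pi}^\pi\prod_i\cos z_ix\,dx\le I({\bf z})$. Hölder's inequality is classically used to reduce such an integral to one magnitude [8, Section 6]. We use it to reduce to two.

Put $n=t-j$. The vector of multiplicities of the magnitudes is majorized by $(n,j,0,\dots,0)$, so it is a convex combination of permutations of that vector. Hence
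$$\prod_i|\cos z_ix|=\prod_{a\ne b}\big(\cos^n(ax)\cos^j(bx)\big)^{\omega_{ab}},$$
where $a,b$ range over the magnitudes and the weights $\omega_{ab}\ge0$ sum to one. Since $n$ and $j$ are even, Hölder's inequality gives $I({\bf z})\le\prod\rho(a^n,b^j)^{\omega_{ab}}$.

After dividing $a$ and $b$ by their greatest common divisor,
$$\rho(a^n,b^j)=\sum_{w\in\mathbb Z}P_n(2bw)P_j(2aw).$$
If $b\ge2$, each term is at most $P_n(4w)P_j(2w)$. If $b=1$, then $a\ge2$, and each term is at most $P_n(2w)P_j(4w)$. This too is at most $P_n(4w)P_j(2w)$, because $n\ge j$ and the ratio in (5) increases with $n$. Summing over $w$ gives $\rho(1^n,2^j)$.

2) Let $t$ be even. If one magnitude occurs $t-1$ times, then $\rho({\bf z})\le P_{t-1}(3)=r_t(1-\frac4{t+2})<\rho_t$. Otherwise part 1 with $j=2$ gives $\rho({\bf z})\le\rho_t$.

Suppose equality holds and $t\ge6$. The sum above equals $\frac12P_n(0)+2P_n(2b)P_2(2a)$, so every pair of positive weight has $b=2a$. Equality in Hölder's inequality makes the corresponding functions $\cos^n(ax)\cos^2(2ax)$ proportional. Comparing degrees shows that only one pair occurs, so ${\bf z}$ is a multiple of a near-flat vector.

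For $t=3$, a vanishing sum must set the largest magnitude against the other two, so $\rho({\bf z})\le\frac14=\rho_3$.

Let $t\ge5$ be odd. If one magnitude occurs $t-1$ times, then $\rho({\bf z})\le P_{t-1}(2)=\rho_t$. Otherwise delete an entry of a most frequent magnitude. This cannot decrease $I$, and it leaves all multiplicities at most $t-3$. Part 1 and (3) give $\rho({\bf z})\le\rho_{t-1}\le\rho_t$. $\blacksquare$

### 3.3 Proof of Lemma 3

Let ${\bf B}$ consist of $t$ fixed columns of ${\bf A}$. We must show that, with probability $O(2^t\binom t{q_t}\rho_t^M)$, its kernel is spanned by a non-flat integer vector with no zero entry.

Such a kernel is determined by $t-1$ sign vectors, so there are at most $2^{t^2}$ possibilities. Lemma 2 therefore handles bounded $t$. Below, $t$ is large, and $o(\cdot)$ refers to $t\to\infty$, uniformly in $M\ge M_0:=\frac23t\ln t$. In particular $t=o(M)$.

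**Step 1: vectors with mostly unit entries.** Let $g_n=\sqrt{2/(\pi n)}\,e^{-1/(4n)}$. Stirling's formula gives $r_n=g_ne^{O(n^{-2})}$ for even $n$. Together with $r_{n-1}=r_n$ for even $n$, (3) and (5), this yields, for both parities,
$$P_n(y)\le g_ne^{O(n^{-2})}e^{-y^2/(2n+2)},\qquad\ln\frac{\rho_t}{g_t}=-\frac{3q_t}{2t}+O(t^{-2}).\tag{8}$$

Let ${\bf z}\in\mathbb Z^t$ have $n\ge t/2$ entries $\pm1$ and $j=t-n\ge1$ entries of magnitude at least $2$. Put
$$Y=\sum_{|z_i|\ge2}z_i\xi_i,\qquad V=\mathbb EY^2,\qquad D=\|{\bf z}\|_2^2-t=V-j.$$
Then $D\ge\frac34V\ge3j$ and $\rho({\bf z})=\mathbb EP_n(Y)$. Since $\mathbb EY^4\le3V^2$, we have $\mathbb Ee^{-uY^2/V}\le1-u+\frac32u^2$ for $u\ge0$. Hence, for $0\le u\le V/(2n+2)$,
$$\ln\frac{\rho({\bf z})}{g_t}\le\frac12\ln\frac tn-u+\frac32u^2+O(t^{-2}).\tag{9}$$
Taking $u=V/(2n+2)$ gives, with an absolute constant $C_1\ge1$,
$$\ln\frac{\rho({\bf z})}{g_t}\le-\frac D{2t}+C_1\frac{D^2}{t^2}.\tag{10}$$

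**Step 2: structure of the likely vectors.** Put $\delta=1/(8C_1)$ and $\alpha=\delta/20$. Suppose ${\bf z}$ has no zero entry and $\rho({\bf z})>e^{-\alpha}g_t$. We claim that ${\bf z}$ is a multiple of an integer vector with $D\le\delta t$.

Assume first that no magnitude occurs more than $(1-\alpha)t$ times. Delete one entry if $t$ is odd, and let $j$ be the largest even integer at most $\alpha t-1$. Lemma 2.1, followed by (10) with $D=3j$, gives
$$\ln(\rho({\bf z})/g_t)\le-\tfrac32\alpha+9C_1\alpha^2+o(1)<-\alpha,$$
a contradiction. So we may rescale ${\bf z}$ to have $n>(1-\alpha)t$ entries $\pm1$.

Suppose some $z_i$ is now not an integer. Given the signs at the other non-unit entries, at most one value of $\xi_i$ makes the sum over all non-unit entries congruent to $n$ modulo $2$. Then $\rho({\bf z})\le r_n/2$, a contradiction.

Finally, if $D>\delta t$, then (9) with $u=\delta/3$ gives $\ln(\rho({\bf z})/g_t)\le\alpha-\delta/6+o(1)<-\alpha$. This proves the claim.

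**Step 3: summing over the likely vectors.** A non-flat vector from Step 2 has $3\le D\le\delta t$. Put $x=(D/t)^{1/3}\le\frac12$. The number of integer vectors with no zero entry and a given $D$ is at most
$$2^tx^{-D}(1+x^3+x^8+\cdots)^t\le2^t(t/D)^{D/3}e^{2D}.$$
Considering $D\le\sqrt t$ and $D>\sqrt t$ separately shows that $(D/t)\ln t\le1+2\delta\ln D$. Thus (10) gives
$$(\rho({\bf z})/g_t)^{M_0}\le t^{-D/3}e^{C_1D}D^{D/6}.$$
Summing over all these vectors and using (8),
$$\sum_{\bf z}\rho({\bf z})^{M_0}\le2^tg_t^{M_0}\sum_{D\ge3}e^{(2+C_1)D}D^{-D/6}=O(2^tg_t^{M_0})=O(2^tt^{q_t}\rho_t^{M_0}).$$
Each of them has $\rho({\bf z})\le\rho_t$ by Lemma 2. Therefore $\sum_{\bf z}\rho({\bf z})^M=O(2^tt^{q_t}\rho_t^M)$, which has the required size.

**Step 4: the remaining vectors.** We use the row exposure argument familiar from the singularity problem [9]. Fix a subspace $U\subseteq\mathbb R^t$ of dimension $d$ and a number $0<b\le1$. If $\ker{\bf B}=\mathbb R{\bf z}\subseteq U$, then some $d-1$ rows already cut this line out of $U$. Given those rows, each other row is orthogonal to ${\bf z}$ with probability $\rho({\bf z})$. So the probability that this happens with $\rho({\bf z})\le e^{-b}g_t$ is at most
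$$\binom M{d-1}(e^{-b}g_t)^{M-d+1}\le g_t^M\exp\Big(-bM+\frac{3d}{4t}M+o(M)\Big).\tag{11}$$
Here we used $t\ln t\le\frac32M$. With $U=\mathbb R^t$ and $b=1$, the vectors with $\rho({\bf z})\le g_t/e$ contribute at most $g_t^Me^{-M/4+o(M)}$.

It remains to treat $g_t/e<\rho({\bf z})\le e^{-\alpha}g_t$. Let $J$ be the set of coordinates whose magnitude occurs at most $t/K$ times. If $\#J\ge\alpha t$, Halász's bound applied on $J$ gives $\rho({\bf z})=O(K^{-1}\alpha^{-3/2}t^{-1/2})$. This is impossible when the constant $K$ is large enough.

Thus $\#J<\alpha t$, and fewer than $K$ magnitudes occur outside $J$. Label each coordinate either as a member of $J$ or by its magnitude class and sign. This places ${\bf z}$ in one of at most $(2K+1)^t=e^{o(M)}$ fixed subspaces, each of dimension at most $K+\alpha t$. By (11) with $b=\alpha$, these vectors contribute at most $g_t^Me^{-\alpha M/4+o(M)}$.

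By (8), $g_t^M=\rho_t^Me^{o(M)}$. Both contributions are therefore at most $\rho_t^M$. $\blacksquare$

### 3.4 Proof of Lemma 4

In part 1, let $\mathcal Z$ be the set of vectors of length $s$ in $\{0,\pm1\}^N$. In part 2, let it be the set of near-flat vectors of length $s$. Write $\rho$ for the common value of $\rho({\bf z})$ on $\mathcal Z$. Let $E_{\bf z}$ be the event ${\bf Az}={\bf0}$, and let $X$ count the ${\bf z}\in\mathcal Z$ for which it occurs. We have $\mathbb EX\to\infty$. By passing to subsequences, assume that $s$ is fixed or that $s\to\infty$.

Deleting columns can only decrease $X$. So replace $N$ by the least width at which $\mathbb EX$ reaches the smaller of $M$ and its original value. From $1\le\mathbb EX\le s^2(2eN/s)^ss^{-M/2}$ we get $N/s\to\infty$. The last column multiplies $\mathbb EX$ by $N/(N-s)\le2$, so now $\mathbb EX\le2M$. By Chebyshev's inequality, it suffices to show
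$$\mathbb EX^2\le(1+o(1))(\mathbb EX)^2+O(\mathbb EX).$$
Fix ${\bf z}\in\mathcal Z$. For ${\bf z}'\in\mathcal Z$, let $W$ be the intersection of the two supports, and put $w=\#W$ and $j=s-w$. For $j\ge1$, Erdős's bound gives $\mathbb P(E_{{\bf z}'}\mid E_{\bf z})\le r_j^M$.

**Fixed $s$.** We have $\lambda_t\to0$ for $t<s$. In part 2 this is assumed. In part 1 it follows from $\lambda_s=O(M)$, because for even $t$ the number $r_t^{1/t}$ is the normalized $L^t$ norm of the cosine, which strictly increases with $t$.

If $w\le1$, the two events are independent, by the symmetry of changing the sign of a row. For $1\le j\le s-2$, the conditional probabilities sum to $O(N^jr_j^M)=O(\lambda_j+\lambda_{j+1})=o(1)$. Only $O(1)$ vectors have $j=0$. This proves the required bound.

From now on $s\to\infty$. Put $\beta=M/s\ge1-1/s$. Since $\rho=r_se^{O(1/s)}$ and $1\le\mathbb EX\le2M$,
$$\ln(N/s)=\tfrac12\beta\ln s+O(\beta),\qquad\text{and so}\qquad\ln N=o(M).\tag{12}$$

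**Large overlaps, $j<s/2$.** At most $5^s\binom Nj$ vectors have a given $j$. For $j\ge1$ we have $\frac js\ln s\le\frac12\ln j+1$, so (12) gives $\ln\binom Nj\le\frac M4\ln j+O(M)$. The conditional probabilities of these vectors thus sum to at most $j^{-M/4}e^{O(M)}$. For a large constant $K$, the total over $j\ge K$ is $o(1)$.

Now let $j<K$ and ${\bf z}'\ne\pm{\bf z}$. Choose $\sigma=\pm1$ to maximize the size of $T=\{i:z_i'=\sigma z_i\ne0\}$, and let $d\ge1$ be the length of ${\bf z}'-\sigma{\bf z}$. Then
$$\#T\ge\max\{s-d,\ (s-K-4)/2\}.$$
The vector ${\bf z}'-\sigma{\bf z}$ vanishes on $T$. Exposing the signs off $T$ first, we see that a row is orthogonal to both ${\bf z}$ and ${\bf z}'$ with probability at most $r_dr_{\#T}$.

- If $d\le400$, there are $e^{o(M)}$ choices of ${\bf z}'$, each with conditional probability at most $0.6^M$.
- If $d>400$, there are at most $5^se^{o(M)}$ choices, each with conditional probability at most $0.1^M$.

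Including ${\bf z}'=\pm{\bf z}$, large overlaps contribute $O(\mathbb EX)$ to $\mathbb EX^2$.

**Small overlaps, $w\le s/2$.** Let $\rho^2R$ be the probability that one row is orthogonal to both vectors. For ${\bf z}'$ uniform in $\mathcal Z$, we must show that $\mathbb E[R^M;\,w\le s/2]\le1+o(1)$.

For $w=0$ we have $R=1$. A given $w\ge1$ has probability at most $\binom sw(s/N)^w$, and then $R^M\le(r_{s-w}/\rho)^M=e^{O(\beta w)}$. By (12), its contribution is at most $(v/w)^w$, where $v=s(C_2/\sqrt s)^\beta$ and $C_2$ is absolute.

If $\beta\ge3$, then $v=o(1)$ and we are done. If $\beta<3$, then $v=O(\sqrt s)$, so overlaps larger than a suitable $w_0=\Theta(\sqrt s)$ contribute $o(1)$.

It remains to treat $\beta<3$ and $w\le w_0$. Expand the indicator of $\sum z_i\xi_i=0$ as $\sum_Tf_{\bf z}(T)\prod_{i\in T}\xi_i$, where
$$f_{\bf z}(T)=\frac{\mathrm i^{\#T}}{2\pi}\int_{-\pi}^\pi\prod_{i\in T}\sin(z_ix)\prod_{i\notin T}\cos(z_ix)\,dx.$$
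This coefficient vanishes unless $T$ lies in the support and $l=\#T$ is even. The modulus of the integrand has period $\pi$. For $2\le l\le w_0$, it is at most $|2x|^le^{-sx^2/4}$ on $[-\frac\pi2,\frac\pi2]$. Hence $|f_{\bf z}(T)|\le2s^{-1/2}(8l/s)^{l/2}$.

Parseval's identity now gives $R=1+\Delta$, where
$$\Delta=\sum_{\emptyset\ne T\subseteq W}h_T,\qquad h_T=\frac{f_{\bf z}(T)f_{{\bf z}'}(T)}{\rho^2},\qquad|h_T|\le(C_3l/s)^l.$$
Therefore $\sum|h_T|\le\sum_{l\ge2}(eC_3w/s)^l=O(1/s)$ and $\max|h_T|=O(s^{-2})$.

Fix the magnitudes of ${\bf z}'$ and average over its signs. Each $h_T$ is a constant times the product of those signs over $T$. Thus $\mathbb E\Delta=0$ and $\mathbb E\Delta^2=\sum h_T^2=O(s^{-3})$. Since $M\Delta$ is bounded,
$$\mathbb ER^M\le\mathbb Ee^{M\Delta}=1+O(M^2\mathbb E\Delta^2)=1+O(1/s).\qquad\blacksquare$$

### 3.5 Proof of Theorem 1

1) By Lemma 4, w.h.p. $\mathrm{Spark}({\bf A})\le s$. Circuits of length two are flat, so we may assume $s\ge4$. The base of the $M$th power in (6) is at least $s/(s+3)\ge e^{-3/s}$, so $\mu_s\ge\binom s2e^{-3M/s}$. Since $\mu_s\to0$, eventually $M\ge\frac23s\ln s$. Lemma 3 then shows that w.h.p. all circuits of length at most $s$ are flat. Lemma 1 gives the plateau.

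2) Under the first hypothesis, w.h.p. there is no flat null vector of length below $s$, and by Lemma 4 there is a near-flat one of length $s$. If the spark is below $s$, no shortest circuit is flat. If it equals $s$, the near-flat vector is a shortest circuit. In either case Lemma 1 shows that ${\bf A}$ is strict.

Under the second hypothesis, w.h.p. no shortest circuit is flat, because the spark is at most $M+1$. $\blacksquare$

### 3.6 Proof of Theorem 2

We first record how $\lambda_t$ grows when $\ln N=O(\ln^2M)$. Suppose $t\le M+1$ and $\lambda_t\ge M^{-2}$. The bounds $\lambda_t\le(2N)^t2^{-M}$ and $\lambda_t\le(2eN/t)^tt^{-M/2}$ give, for large $M$,
$$t\ge\frac M{\ln^3M},\qquad\ln\frac Nt\ge\frac M{2t}\big(\ln t-O(1)\big).\tag{13}$$
Consequently
$$\frac{\lambda_{t+2}}{\lambda_t}=\frac{4(N-t)(N-t-1)}{(t+1)(t+2)}\Big(\frac{t+1}{t+2}\Big)^M\ge\Big(\frac Nt\Big)^2e^{-M/t}\ge\frac Nt\ge2.\tag{14}$$
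So the terms at least double once they reach $M^{-2}$. For every even $s\le M+1$, it follows that
$$\sum_{t\le s}\lambda_t\le2\lambda_s+1/M.\tag{15}$$

1) If $\lambda_t\le1/\ln M$ for all $t\le M+1$, apply (15) and Theorem 1.2. For the remaining values of $M$, let $s$ be the least index with $\lambda_s>1/\ln M$. By (15), $\sum_{t<s}\lambda_t\to0$. By (13), $s=M^{1-o(1)}$ and
$$M/s\le(\tfrac23-2\varepsilon+o(1))\ln M.$$
Now (6) gives $\mu_s\ge M^{6\varepsilon-o(1)}$. Hence $\nu_s\to\infty$, and Theorem 1.2 applies again.

2) Let $s$ be an even integer nearest to $M/(2c\ln M)$. Then $\mu_s=M^{2-6c+o(1)}\to0$. Define
$$N_1=\min\{N:\lambda_s\ge\ln M\},\qquad N_2=\min\{N:\nu_s\ge\ln M\}.$$
As in Section 3.4, the two expectations are at most $2\ln M$ at the respective widths, and (12) holds. Thus $\ln N_i=(c+o(1))\ln^2M$, and $N_1<N_2$ for large $M$.

At $N=N_1$, equations (6), (7) and (15) give
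$$\sum_{t\le s}\nu_t\le(\mu_s+s^2/N_1)(4\ln M+1)\to0.$$
Theorem 1.1 gives a plateau.

At $N=N_2$, we have $\lambda_s=\nu_s/\mu_s=M^{O(1)}$. By (14), $\lambda_{s-2}\le\max\{M^{-2},s\lambda_s/N_2\}\to0$. Then (15) and Theorem 1.2 show that ${\bf A}$ is strict w.h.p.

3) We have $r_4=\frac38$, $r_6=\frac5{16}$, $\rho_3=\rho_4=\rho_5=\frac14$ and $\rho_6=\frac7{32}$. Also
$$1.22^6>\tfrac{16}5,\qquad1.28^4>\tfrac83,\qquad1.28^5<4,\qquad1.28^6<\tfrac{32}7.$$
If $1.22^M\le N\le1.28^M$, Theorem 1.1 applies with $s=6$.

If $N>1.28^M$, then $\lambda_4\to\infty$, so w.h.p. the spark is at most four. A circuit of length $t$ is orthogonal to $t-1$ linearly independent vectors of $\{\pm1\}^t$ and to their negatives. For $t=3,4$ this gives $\rho({\bf z})\ge2(t-1)2^{-t}>\frac14$, so the circuit is flat by Lemma 2. Lemma 1 gives a plateau.

In both ranges the spark is at most six w.h.p., and $1/(180\ln6)>0.003$. $\blacksquare$

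### 3.7 Proof of Theorem 3

The hypotheses imply that $s$ is eventually even and that $M/s\to\infty$. By Lemma 4, w.h.p. the spark is at most $s$, which settles $s=2$.

Let $s\ge4$. From $\lambda_s\ge1$ we get $N/s\ge s^{M/(2s)}/(2e)$, so eventually $N\ge s^2$. Inserting $M\ge\frac23s\ln s$ into (6) gives $\mu_s\le\binom s2s^{-2+O(1/s)}=O(1)$. By (6) and (7),
$$\sum_{t\le s-2}\nu_t=O\Big(\sum_{t\le s-2}\lambda_t\Big)\to0.$$
Together with Lemma 3, this shows that w.h.p. there is no circuit of length at most $s-2$. The first assertion follows.

For the second, let $t_1$ be the largest even integer with $\frac23t_1\ln t_1\le M$. Then
$$\ln\lambda_{t_1}=\big(\tfrac{3c-1}2+o(1)\big)M\ln M\to\infty.$$
So the least $s$ with $\lambda_s\ge1$ is at most $t_1$. The assumption on $\min|\ln\lambda_t|$ gives $\lambda_s\to\infty$ and $\lambda_{s-2}\to0$, and (15) completes the proof. $\blacksquare$

## 4 Conclusion

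For continuous entries, the null space constant is strictly increasing in $p$ at every width. For random signs, this holds with high probability throughout $M<N\le\exp((\frac13-\varepsilon)\ln^2M)$, and no larger constant can replace $\frac13$. Beyond that scale, adding columns can both destroy and restore the property.

Two questions remain open. Theorem 1 does not give the limiting probability of a plateau when the relevant expectations are of order one. Also, $1/(5s^2\ln s)$ is only a lower bound on the length of the interval on which the constant does not change, and we do not determine its true order.
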